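# Dense Clusters from Motif Closure: A Decomposition Theorem for Every 2-Connected Motif

Claude

*Autonomous unpublished manuscript*

High-order graph clustering looks for clusters that are rich in a user-specified motif and that keep many of its copies intact. This article asks when such clusters must exist. Fix a 2-connected motif $H$ on $k\ge3$ vertices. Suppose that a graph with $n$ vertices and $m$ edges has at least $\kappa$ times as many copies of $H$ as of any spanning tree of $H$. First (*Structure*), the graph has disjoint clusters, each divided into $k$ roles, in which an $\Omega(\kappa^\gamma)$ fraction of the role-respecting tuples are copies of $H$. Together they preserve an $\Omega(\kappa^{\gamma+3k-4})$ fraction of all copies. Here $\gamma=\sigma/(\sigma-1)$, where $\sigma$ is the strength of $H$. Second (*Algorithm*), given $\kappa$, a randomized algorithm finds such clusters in time $O(m)+n\kappa^{-O(1)}\operatorname{polylog}n$, without listing the copies. Third (*Optimality*), for motifs whose vertices have distinct types, the exponent $\gamma$ is optimal and 2-connectivity is necessary. The exponent is also optimal for unlabelled cycles, cliques and complete bipartite motifs.

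CCS Concepts: • **Mathematics of computing → Graph algorithms**; • **Information systems → Clustering**

Additional Key Words and Phrases: High-order network structure, closure coefficient, graph strength

## 1 INTRODUCTION

Many communities are best recognized by a recurring pattern, such as triangles among friends, four-node loops between users and products, or directed loops among bank accounts. Zhou et al. [17] formulated the corresponding clustering problem. The user names a motif, and the algorithm should quickly return clusters that are *structure-rich* and *structure-preserving*. Their algorithms, HOSPLOC and HOSGRAP, run a high-order random walk on the motif tensor under a rank-one approximation. Their effectiveness theorem assumes that a good cluster exists and that the algorithm returns a nonempty set. Their running time assumes that the tensor is already available.

This leaves three questions. First (*Q1. Structure*), which measurable property of a graph forces such clusters to exist? Second (*Q2. Algorithm*), can they be found without building the tensor? Third (*Q3. Optimality*), how rich can the clusters be, and for which motifs? For triangles, Gupta, Roughgarden and Seshadhri [11] answered the first question: it suffices that a constant fraction of wedges close. Their extraction step scores a vertex by the triangles it forms with one neighborhood, and is specific to that motif.

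We address these questions for all 2-connected motifs. The hypothesis is a lower bound $\kappa$ on a *closure coefficient*, which specializes to the usual clustering coefficients for triangles and four-node loops. The main idea is that the rank-one approximation becomes valid, up to a factor $O(\kappa^{-\gamma})$ and with constant probability, after conditioning on a few *anchor* vertices. We obtain the anchors by resampling a seed copy once along each edge of a spanning tree of the motif. The best tree is a minimum spanning tree for suitable weights, which is how graph strength enters.

Our contributions are as follows. The motif size $k$ is fixed throughout.

1. **Structure.** For every 2-connected motif, closure at least $\kappa$ forces disjoint clusters of density $\Omega(\kappa^\gamma)$ that preserve an $\Omega(\kappa^{\gamma+3k-4})$ fraction of the copies (Theorem 3). If each vertex may join $\kappa^{-O(1)}$ clusters, 99% of the copies can be preserved (Corollary 1).
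2. **Algorithms.** For constant $\kappa$, the disjoint clusters are found in time $O(m+n\operatorname{polylog}n)$, even when there are $\Theta(n^k)$ copies (Theorems 2 and 3).
3. **Optimality.** When the motif's vertices have distinct types, $\gamma$ cannot be lowered, and the conclusion fails for every motif with a cut vertex. Without labels, $\gamma$ is optimal for all 2-connected edge-transitive motifs, and the conclusion fails for trees (Theorems 4 and 5).

Section 2 reviews related work and Section 3 defines the problems. Section 4 gives the algorithms for multi-partite graphs, and Section 5 extends them. Section 6 proves the lower bounds, and Section 7 concludes.

## 2 RELATED WORK

### 2.1 Motif Clustering and Triangle-Dense Graphs

Spectral and local methods for motif conductance appear in [7, 15, 17]. They concern the boundary of a cluster, whereas we guarantee the interior density of a whole family of clusters.

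The closest work is [11]. In a graph of transitivity $\tau$, it finds disjoint radius-two sets $S$, each containing $\Omega(\tau^4|S|^3)$ triangles, that preserve an $\Omega(\tau^4)$ fraction of all triangles. The running time is proportional to the number of wedges. We borrow its scheme of repeatedly extracting a cluster that retains a fair share of the copies it touches. For triangles we obtain density exponent 3 and a faster algorithm for constant $\tau$, but a smaller preserved fraction and no radius bound. A degree-weighted analogue of [11] is proved in [4], and families of dense triangle-rich sets are studied in [5, 6]. We know of no earlier decomposition theorem of this kind for general motifs.

### 2.2 Conditioning and Product Distributions

Our resampling step is the copy construction of Zhang and Yeung [16]. Makarychev et al. [13] developed the resulting entropy inequalities and the extraction of common information from triples. The step is also related to dependent random choice [10]. Austin [3] decomposes measures into near-product measures under a different hypothesis, small dual total correlation.

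We also use the tree approximation of Chow and Liu [8], random thresholds as in evolving sets [2], color coding [1], and sampling of motifs through spanning trees as in [12]. Graph strength is classical [9].

## 3 PROBLEM DEFINITION

Let $G=(V,E)$ have $n$ vertices and $m$ edges. Vertices and edges may carry labels, such as types, signs or directions. A *motif* $H$ is a connected, possibly labelled graph on $[k]$, with $k\ge3$. We call its vertices *roles*. Connectivity always refers to the underlying undirected simple graph.

A *copy* of $H$ is a tuple $x=(x_1,\dots,x_k)$ of distinct vertices such that $i\mapsto x_i$ preserves edges and labels. Sections 4 and 5 remain valid if copies of $H$ are required to be induced. Let $N\ge1$ be the number of copies. For a spanning tree $T$ of $H$, let $N_T$ be the number of copies of $T$, not necessarily induced.

*Definition 1 (Closure Coefficient).* $\kappa_H(G)=N/\max_T N_T$.

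For a triangle this is the transitivity. For a four-node loop it is the bipartite clustering coefficient of [14].

*Definition 2 (Cluster).* A *cluster* is a product $C=C_1\times\dots\times C_k$ of pairwise disjoint nonempty vertex sets, and $|C|=\prod_i|C_i|$. It *preserves* the copies that it contains. Its *density* is the number of these copies divided by $|C|$. Clusters are *disjoint* if they share no vertex.

*Definition 3 (Strength).* The *strength* $\sigma$ of $H$ is the minimum, over partitions of $[k]$ into $q\ge2$ parts, of the number of edges between parts divided by $q-1$. For 2-connected $H$ we put $\gamma=\sigma/(\sigma-1)$.

If $H$ is 2-connected, at least two edges leave each part. Hence $\sigma\ge k/(k-1)$ and $\gamma\le k$. If $H$ is edge-transitive, averaging a spanning tree over the automorphisms gives $\sigma=|E(H)|/(k-1)$.

Table 1. Density Exponents

| Motif | $\sigma$ | $\gamma$ |
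|---|---|---|
| $k$-node loop | $k/(k-1)$ | $k$ |
| $k$-clique | $k/2$ | $k/(k-2)$ |
| $K_{a,b}$ with $a,b\ge2$ | $ab/(a+b-1)$ | $ab/((a-1)(b-1))$ |

**Problem 1.** *Structure-Rich Local Cut*

**Input:** $G$, $H$, a number $0<\kappa\le\kappa_H(G)$, and a seed copy.
**Output:** a dense cluster containing the seed and preserving many of the copies that it touches.

**Problem 2.** *Structure-Rich Clustering*

**Input:** $G$, $H$, and a number $0<\kappa\le\kappa_H(G)$.
**Output:** disjoint dense clusters preserving a large fraction of all copies.

Hidden constants and exponents depend only on $k$, and on the parameter $\alpha$ where it appears. Arithmetic and random numbers have unit cost. Adjacency lists are sorted in linear time, so testing whether a tuple is a copy takes $O(\log n)$ time.

## 4 PROPOSED ALGORITHMS

In this section $H$ is 2-connected and its roles have distinct types. Thus $V$ splits into sets $V_1,\dots,V_k$, and every copy lies in $\prod_iV_i$. We call such a $G$ a *role graph*. We assume $\kappa_H(G)\ge\kappa$.

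### 4.1 Background: Counting and Sampling Copies

Write $x_S$ for the restriction of $x$ to $S\subseteq[k]$, and $x_{-i}$ for its restriction to $[k]\setminus\{i\}$. Table 2 lists the remaining notation.

Table 2. Symbols

| Symbol | Definition |
|---|---|
| $N(z)$ | number of copies extending a partial tuple $z$ |
| $\mu$ | uniform distribution on copies, with its marginals and conditionals |
| $g_i(x)$ | $N(x_{-i})$, which equals $1/\mu(x_i\mid x_{-i})$ |
| $d_i(x_j)$ | for $ij\in E(H)$, number of $y\in V_i$ joined to $x_j$ as $ij$ requires |

Clearly $g_i(x)\le d_i(x_j)$. We repeatedly use the following fact. If $P$ is a probability distribution and $R\ge0$ has total mass at most 1, then

$$\Pr_P[P<\delta R]\le\delta. \tag{1}$$

For each nonempty $S$ that is connected in $H$, fix a spanning forest of $H$ in which every tree contains exactly one role of $S$. For a partial tuple $z$ on $S$, let $F(z)$ count the extensions of $z$ to all roles that respect the edges of this forest. Adding a spanning tree of $H[S]$ gives a spanning tree of $H$, so

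$$\sum_{z:\,N(z)>0}F(z)\le N/\kappa. \tag{2}$$

Dynamic programming over these forests and over one spanning tree takes $O(m+n)$ time. Afterwards we can evaluate $F(z)$ and draw a uniform extension in $O(\log n)$ time.

Rejection sampling from the spanning tree gives a uniform copy $x$ in at most $1/\kappa$ expected attempts. For an edge $e$ of $H$, it also gives a uniform copy agreeing with $x$ on $e$, in $F(x_e)/N(x_e)$ expected attempts. By (2), this averages at most $1/\kappa$ over $x$.

We also need estimates of $N(z)$ for partial tuples on connected sets. Let $\delta$ be a small constant, fixed in Theorem 1. Draw $O(\log n/(\delta\kappa))$ extensions of $z$, and let $\hat p$ be the fraction that are copies. Set $\hat N(z)=\hat pF(z)$ if $\hat p\ge\delta\kappa/2$. Otherwise, or if $F(z)=0$, set $\hat N(z)=0$. Each estimate is computed when first needed and then stored.

We may regard the whole table $\hat N$ as drawn in advance. By Chernoff's bound and a union bound, with probability $0.99$ it is *accurate*, meaning that for all $z$:

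- (E1) if $\hat N(z)>0$, then $N(z)/2\le\hat N(z)\le2N(z)$;
- (E2) if $N(z)\ge\delta\kappa F(z)>0$, then $\hat N(z)>0$.

### 4.2 Regular Copies

Root a spanning tree $T$ at $r$, and let $p(j)$ be the parent of $j$. Let $t_i$ be the degree of $i$ in $T$. For a copy $x$, define

$$D_T(x)=\frac{\mu(x)}{\mu(x_r)\prod_{j\ne r}\mu(x_j\mid x_{p(j)})}=\frac{\prod_iN(x_i)^{t_i-1}}{\prod_{e\in T}N(x_e)}.$$

For distinct roles $i,j\notin S$, define

$$J_{ij,S}(x)=\frac{\mu(x_j\mid x_S,x_i)}{\mu(x_j\mid x_S)}=\frac{N(x_S,x_i,x_j)\,N(x_S)}{N(x_S,x_i)\,N(x_S,x_j)}.$$

*Definition 4 (Regular Copy).* A copy $x$ is *$\delta$-regular* if:

- (R1) $N(x_S)\ge\delta\kappa F(x_S)$ for all nonempty connected $S$;
- (R2) $g_i(x)\ge\delta\kappa\, d_i(x_j)$ whenever $ij\in E(H)$;
- (R3) $\mu(x_i\mid x_j)\ge\delta/d_i(x_j)$ whenever $ij\in E(H)$;
- (R4) $\mu(x_i\mid x_{S'})\ge\delta\,\mu(x_i\mid x_S)$ whenever $S\subseteq S'\subseteq[k]\setminus\{i\}$;
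- (R5) $D_T(x)\le\delta^{-k}/\kappa$ for every spanning tree $T$;
- (R6) $N(x_v)\le\delta^{-k}\kappa^{-(k-1)}\prod_{i\ne v}g_i(x)$ for every role $v$.

**Lemma 1.** *All but an $O(\delta)$ fraction of the copies are $\delta$-regular.*

*Proof.* The number of conditions depends only on $k$, so we bound each separately.

By (2), at most $\delta N$ copies violate one instance of (R1). The same argument proves (R2), with $S=[k]\setminus\{i\}$ and the forest whose only edge is $ij$. This set $S$ is connected because $H$ is 2-connected.

Conditions (R3) and (R4) follow from (1), applied conditionally on $x_j$ and on $x_{S'}$ respectively.

For (R5), the uniform distribution $\pi$ on copies of $T$ factors as $\pi(x_r)\prod_{j\neq r}\pi(x_j\mid x_{p(j)})=1/N_T$. By (1), each corresponding factor of $\mu$ is at least $\delta$ times that of $\pi$, except with probability $\delta$. When all these bounds hold, $D_T(x)\le\delta^{-k}N_T/N\le\delta^{-k}/\kappa$.

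For (R6), root a spanning tree at $v$. Apply (1) with $R(x)=\mu(x_v)\prod_{i\ne v}d_i(x_{p(i)})^{-1}$ on its copies. Except with probability $\delta$, this gives $N(x_v)\le\delta^{-1}\prod_{i\ne v}d_i(x_{p(i)})$. Now use (R2). □

### 4.3 Templates and the Strength of the Motif

A nonempty set $S\subseteq[k]\setminus\{i,j\}$ is *admissible* for $ij$ if it is connected in $H$ and contains a neighbor of $i$ and a neighbor of $j$. Every edge of $H$ lies on a cycle, so it has an admissible set.

*Definition 5 (Template).* A *template* is a spanning tree $T$ of $H$ together with an admissible set $S_e$ for every $e\in T$.

**Lemma 2.** *For every $\delta$-regular copy $x$, some template satisfies*

$$D_T(x)\prod_{e\in T}J_{e,S_e}(x)\le(\delta^{-k^2}/\kappa)^\gamma.$$

*Proof.* Let $T$ be any spanning tree. Number the roles so that every parent precedes its children. Then

$$D_T(x)=\prod_{j\ge2}\frac{\mu(x_j\mid x_1,\dots,x_{j-1})}{\mu(x_j\mid x_{p(j)})}.$$

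For each $j$, grow the conditioning set from $\{p(j)\}$ to $\{1,\dots,j-1\}$ one role at a time, keeping it connected in $T$. Adding $i$ to the current set $S$ contributes the factor $J_{ij,S}(x)$, and $S$ is admissible for $ij$. Thus $D_T(x)$ is a product of such factors, one for each pair of roles that is not an edge of $T$. By (R4), every factor is at least $\delta$.

For $e\in E(H)$, let $\ell_e\ge0$ be the minimum of $\log(J_{e,S}(x)/\delta)$ over admissible $S$, and let $S_e$ attain it. Put $K=\log(\delta^{-k^2}/\kappa)$. The factorization and (R5) give, for every $T$,

$$\ell(E(H)\setminus T)\le\log D_T(x)+\binom k2\log\frac1\delta\le K. \tag{3}$$

Now let $T$ be a minimum spanning tree for the weights $\ell$. Suppose the edges of weight at most $t$ form $q(t)$ components. Then $T$ has exactly $q(t)-1$ edges heavier than $t$. By the definition of strength, $H$ has at least $\sigma(q(t)-1)$ such edges. Integrating over $t\ge0$ gives $\sigma\ell(T)\le\ell(E(H))$.

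With (3), this yields $\ell(T)\le K/(\sigma-1)$. The logarithm of the required product is therefore at most $K+K/(\sigma-1)=\gamma K$. □

### 4.4 Structure-Rich Local Cut

Set $\Lambda=2\delta^{-8k}\kappa^{-(3k-4)}$ and $\Gamma=\delta^{-3k}\kappa^{-(k+1)}$. Algorithm 1 scores vertices by their compatibility with the anchors, thresholds the scores, and removes vertices that lie in too many copies.

**ALGORITHM 1: AnchorCut**

**Input:** a uniformly random seed copy $x$.

1. Choose a template $(T,(S_e))$ uniformly at random.
2. Independently for each $e\in T$, draw a uniform copy $x^e$ agreeing with $x$ on $e$. Its restriction $w_e$ to $S_e$ is the *anchor* of $e$.
3. For $y\in V_i$, define the score
$$s_i(y)=\hat N(y)\prod_{e\in T,\ e\ni i}\frac{\hat N(w_e,y)}{\hat N(y)},$$
with $s_i(y)=0$ if $\hat N(y)=0$. Abort if some $s_i(x_i)=0$.
4. Draw independent uniform $\theta_i\in(0,s_i(x_i)]$, and let $B_i=\{y:s_i(y)\ge\theta_i\}$.
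5. Let $C_i=\{y\in B_i:\hat N(y)\le\Lambda\prod_{j\ne i}|B_j|\}$.

**Output:** $B=\prod_iB_i$ and $C=\prod_iC_i$.

To compute $B_i$, choose an edge $e\ni i$ of $T$ and a neighbor $a\in S_e$ of $i$. Every vertex of positive score is among the $d_i(x^e_a)$ relevant neighbors of $x^e_a$. We scan only this list, at cost $\kappa^{-1}\operatorname{polylog}n$ per entry.

**Theorem 1 (Effectiveness of AnchorCut).** *Let $H$ be 2-connected, let $G$ be a role graph with $\kappa_H(G)\ge\kappa$, and let $0<\alpha\le1$. There are constants $\delta,p>0$ and a number $\rho=\Omega(\kappa^\gamma)$ such that the following holds for every accurate table and every set $A$ of at least $\alpha N$ copies. With probability at least $p$:*

*(a) $x\in A\cap C$ and $|A\cap C|\ge\rho|B|$;*

*(b) for each $i$, the list scanned for $B_i$ has length at most $\Gamma|B_i|$.*

*Moreover, every output satisfies*

$$\sum_i\sum_{y\in C_i}N(y)\le2k\Lambda|B|. \tag{4}$$

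*Proof.* Inequality (4) follows from line 5 and (E1). We prove the rest in four steps.

*Step 1: A rank-one comparison.* Fix the template. The seed and the anchors $w=(w_e)$ have distribution

$$P(x,w)=\frac1N\prod_{e\in T}\frac{N(x_e,w_e)}{N(x_e)}.$$

Let $s_i^*$ be the score computed with exact counts. Put $\omega(w)=1/(N\prod_eN(w_e))$. For arbitrary $x\in\prod_iV_i$, and anchors with all $N(w_e)>0$, define

$$R(x,w)=\omega(w)\prod_is_i^*(x_i).$$

This is a probability distribution. To sample it, root $T$ and draw $x_r$ from its marginal under $\mu$. Along each edge $e$ from a parent $i$ to a child $j$, draw $w_e$ from $\mu(\cdot\mid x_i)$ and then $x_j$ from $\mu(\cdot\mid w_e)$.

Comparing the two formulas gives the identity

$$\frac{P(x,w)}{R(x,w)}=D_T(x)\prod_{e\in T}J_{e,S_e}(x^e). \tag{5}$$

Put $b=2^{2k^2}$. By (E1), whenever $\prod_is_i(x_i)$ is positive, it is within a factor $b$ of $\prod_is_i^*(x_i)$.

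*Step 2: The ratio is small with constant probability.* Let $\delta_0>0$. Call a copy $x$ *low* if, for some edge $e$ and admissible $S$, fewer than a $\delta_0$ fraction of the copies $x'$ with $x'_e=x_e$ satisfy $J_{e,S}(x')\le J_{e,S}(x)$. For each pair $(e,S)$, this applies to at most a $\delta_0$ fraction of the copies.

By Lemma 1, we can choose $\delta_0=\delta_0(k,\alpha)$ so that at least $\alpha N/2$ members of $A$ are $\delta_0$-regular and not low. Given such a seed, line 1 selects the template of Lemma 2 with constant probability. With further probability at least $\delta_0^{k-1}$, we have $J_{e,S_e}(x^e)\le J_{e,S_e}(x)$ for all $e\in T$.

By (5), there is thus a constant $p_0>0$, independent of $\delta$, such that with probability at least $p_0$,

$$x\in A\quad\text{and}\quad P(x,w)\le L\,R(x,w),\qquad\text{where }L=(\delta_0^{-k^2}/\kappa)^\gamma. \tag{6}$$

*Step 3: The sets $B_i$ are large.* Again fix the template. Each $x^e$ is a uniform copy. So, except with probability $O(\delta)$, the seed and all the $x^e$ are $\delta$-regular. On this event, (R1) and (E2) show that the algorithm does not abort. Also, for $e=ij\in T$,

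$$\frac{\mu(w_e\mid x_i,x_j)}{\mu(w_e\mid x_j)}=\frac{\mu(x_i\mid x_j,w_e)}{\mu(x_i\mid x_j)}\le\frac{d_i(x_j)}{\delta^2g_i(x^e)}\le\frac1{\delta^3\kappa}.$$

The first inequality uses (R4) for $x^e$ and (R3) for $x$. The second uses (R2) for $x^e$. Consequently,

$$P(x,w)\le(\delta^3\kappa)^{-t_i}\,\frac{Q_i(x_{-i},w)}{g_i(x)}, \tag{7}$$

where

$$Q_i(x_{-i},w)=\mu(x_{-i})\prod_{e\in T,\ e\not\ni i}\mu(w_e\mid x_e)\prod_{e=ij\in T}\mu(w_e\mid x_j)$$

is a probability distribution.

Let $r_i=|\{y:s_i(y)\ge s_i(x_i)\}|$, so that $r_i\le|B_i|$. The scores depend only on $w$. Hence, for fixed $(x_{-i},w)$ and any $h\ge0$, at most $h$ values of $x_i$ have $r_i\le h$.

Take $h=\delta(\delta^3\kappa)^{t_i}g_i(x)$, which depends only on $x_{-i}$. Summing (7) shows that the probability that (7) holds and $r_i\le h$ is at most $\delta$. Therefore, except with total probability $O(\delta)$, all the sampled copies are regular and

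$$|B_i|\ge\delta(\delta^3\kappa)^{t_i}g_i(x)\qquad\text{for all }i. \tag{8}$$

Choose $\delta$ so that this exceptional probability is at most $p_0/4$.

Outside the exceptional event, combine (E1), (R6), (8) and $\sum_{i\ne v}t_i\le2k-3$. They give $\hat N(x_v)\le\Lambda\prod_{i\ne v}|B_i|$ for every $v$, so $x\in C$.

The list scanned for role $i$, using the edge $e=ij$, has length

$$d_i(x^e_a)\le\frac{g_i(x^e)}{\delta\kappa}\le\frac{d_i(x_j)}{\delta\kappa}\le\frac{g_i(x)}{(\delta\kappa)^2}\le\Gamma|B_i|.$$

Here we used (R2) twice, then (8) with $t_i\le k-1$. This proves (b).

*Step 4: The cluster is dense.* Fix the template. The sets $B$ and $C$ depend only on $(w,\theta)$. On outcomes that satisfy (6) and do not abort, the joint density of $(x,w,\theta)$ is

$$\frac{P(x,w)}{\prod_is_i(x_i)}\le Lb\,\omega(w).$$

Consider those outcomes for which also $x\in C$ and $|A\cap C|<\rho|B|$. For fixed $(w,\theta)$, at most $\rho|B|$ seeds qualify. Their total probability is therefore at most

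$$Lb\rho\sum_w\omega(w)\int_{\theta>0}|B|\,d\theta=Lb\rho\sum_w\omega(w)\sum_x\prod_is_i(x_i)\le Lb^2\rho.$$

The last inequality holds because $R$ has total mass 1.

Take $\rho=p_0/(4Lb^2)=\Omega(\kappa^\gamma)$. Subtracting the two exceptional probabilities from $p_0$ proves the theorem with $p=p_0/2$. □

*Remark 1.* Given the anchors, $R$ is a product distribution. Thus (6) is a local, quantitative form of the rank-one approximation used in [17].

*Remark 2.* All but an $\alpha$ fraction of the copies are good seeds. Starting from any one of them, (a) and (b) hold with probability at least $p$, with $A$ the set of all copies. Otherwise, applying the theorem to the set of bad seeds gives a contradiction. The good seeds play the part of the diffusion core in [17].

### 4.5 Structure-Rich Clustering

Algorithm 2 uses the constants of Theorem 1 with $\alpha=1/2$. All calls to AnchorCut run on the original graph, so no counts need updating.

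**ALGORITHM 2: AnchorPartition**

Set $U=\emptyset$ and repeat the following round.

1. Start $\Theta(\log n)$ independent calls to AnchorCut, and draw their seeds and anchors. Run their remaining steps, including the test below, in lockstep.
2. When a call returns $(B,C)$, let $C'=\prod_i(C_i\setminus U)$. Draw $\Theta(\rho^{-1}\log n)$ uniform tuples from $B$. Accept if (b) holds and at least a $\rho/2$ fraction of these tuples are copies in $C'$.
3. At the first acceptance, end the round, output $C'$, and add its vertices to $U$. If no call is accepted, halt.

**Theorem 2 (Effectiveness and Efficiency of AnchorPartition).** *Let $H$ be 2-connected and let $G$ be a role graph with $\kappa_H(G)\ge\kappa$. With probability at least $0.9$, Algorithm 2 runs in time $O(m)+n\kappa^{-O(1)}\operatorname{polylog}n$ and returns disjoint clusters of density $\Omega(\kappa^\gamma)$ that preserve $\Omega(\kappa^{\gamma+3k-4}N)$ copies.*

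*Proof.* Each acceptance adds at least $k$ vertices to $U$, so there are at most $n$ rounds. With suitable constants, each of the following events has probability at least $0.99$, the third conditionally on the first.

- The table is accurate.
- Every sampling test passes if $C'$ contains at least $\rho|B|$ copies, and fails if it contains fewer than $\rho|B|/4$. This follows from Chernoff's bound.
- In every round in which at least $N/2$ copies avoid $U$, some call satisfies (a) and (b), with $A$ the set of these copies. This follows from Theorem 1.
- Drawing all seeds and anchors takes $n\kappa^{-1}\operatorname{polylog}n$ time. This follows from Section 4.1 and Markov's inequality.

Assume all four events. Each output cluster contains at least $\rho|B|/4$ copies, so its density is at least $\rho/4$. At termination, more than $N/2$ copies meet $U$. By (4), summing over the accepted calls,

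$$\sum|B|\ge\frac N{4k\Lambda}. \tag{9}$$

The clusters therefore preserve at least $\rho N/(16k\Lambda)=\Omega(\kappa^{\gamma+3k-4}N)$ copies.

For the running time, an accepted cluster has $|C_i\setminus U|\ge\rho|B_i|/4$ for all $i$, where $U$ is taken before the update. By (b) and the lockstep schedule, its round costs $\kappa^{-O(1)}\operatorname{polylog}n$ times the number of vertices added to $U$. The last round scans $O(n\log n)$ list entries. Summing and adding the preprocessing time completes the proof. □

*Remark 3.* There is a converse. Suppose a role graph has disjoint clusters of density at least $\rho$. Keep only the edges inside clusters. Every copy of a spanning tree then lies in one cluster, so this subgraph has closure at least $\rho$ and retains all preserved copies. Up to polynomial losses, a role graph therefore has a structure-rich clustering exactly when a subgraph with many of its copies has high closure.

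## 5 GENERALIZATIONS AND APPLICATIONS

### 5.1 Arbitrary Graphs

**Theorem 3 (Decomposition).** *Let $H$ be any 2-connected motif, and let $G$ be any graph, possibly labelled, with $\kappa_H(G)\ge\kappa$. Then $G$ has disjoint clusters of density $\Omega(\kappa^\gamma)$ that preserve $\Omega(\kappa^{\gamma+3k-4}N)$ copies. Given $\kappa$, they can be found with probability at least $0.9$ in time $O(m)+n\kappa^{-O(1)}\operatorname{polylog}n$.*

*Proof.* Assign every vertex an independent uniform role, and keep only the copies that agree with this assignment. Discard vertices whose label does not fit their role. Each copy survives with probability $k^{-k}$. So, with probability at least $k^{-k}/2$, at least $k^{-k}N/2$ copies survive. No $N_T$ increases, so the resulting role graph then has closure at least $\kappa'=k^{-k}\kappa/2$.

Run Algorithm 2 with parameter $\kappa'$ on $O(k^k)$ independent assignments, stopping each run at the time bound of Theorem 2. Return the run with the largest $\sum|B|$.

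The accuracy of the sampling tests does not depend on the closure. After enlarging constants, with probability $0.99$ every output of every run contains at least $\rho|B|/4$ copies. With probability $0.99$, some run satisfies (9) with $k^{-k}N/2$ in place of $N$. The returned run then satisfies it too. □

### 5.2 Overlapping Communities

**Corollary 1.** *Under the hypotheses of Theorem 3, for every fixed $\alpha>0$ there are clusters of density $\Omega(\kappa^\gamma)$ that preserve at least $(1-\alpha)N$ copies, with every vertex in $O(\kappa^{-(\gamma+3k-4)})$ clusters.*

*Proof.* First let $G$ be a role graph. Put $\beta=\alpha/3$, use Theorem 1 with parameter $\beta$, and fix an accurate table. Start with $A$ equal to all copies. While $|A|\ge\beta N$, choose an outcome satisfying (a), credit it with $A\cap C$, and remove these copies from $A$.

The credited sets are disjoint, so $\sum|B|\le N/\rho$. By (4), the vertices lying in more than $2k\Lambda/(\beta\rho)$ clusters meet at most $\beta N$ copies. Delete these vertices from all clusters. Then discard each cluster that retains less than a $\beta$ fraction of its credited copies. This loses at most $\beta N$ further copies, and the remaining clusters have density at least $\beta\rho$.

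For general $G$, choose $t=O(1)$ role assignments such that all but $\alpha N/3$ copies survive in at least one. Ignore the assignments with fewer than $\alpha N/(3t)$ surviving copies. Each of the others has closure at least $\alpha\kappa/(3t)$. Apply the first case to each with parameter $\alpha/(3t)$, and take all resulting clusters. □

### 5.3 Clusters without Roles

The parts of a cluster may have very different sizes, as they must for four-node loops in $K_{2,n}$. A stronger normalization gives ordinary dense vertex sets. Let $d(v)$ denote the degree of $v$.

**Corollary 2.** *Let $H$ be 2-connected and suppose $N\ge\kappa\sum_vd(v)^{k-1}$, where $0<\kappa\le1$. Then there are disjoint vertex sets $S$, each containing $\Omega(\kappa^\gamma|S|^k)$ copies, that together contain $\Omega(\kappa^{O(1)}N)$ copies.*

*Proof.* Counting each copy of a tree from its vertex of largest degree gives $N_T\le k\sum_vd(v)^{k-1}$. Theorem 3 thus supplies clusters of density at least $\rho=\Omega(\kappa^\gamma)$ preserving at least $fN$ copies, where $f=\Omega(\kappa^{O(1)})$.

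Consider a cluster with $I_C$ copies and density $\rho_C$. Let $C_a$ be a largest part and $C_b$ a smallest part, with $a\ne b$, and put $\lambda_C=|C_a|/|C_b|$. Choose a neighbor $v\ne b$ of $a$ in $H$. The edge density between $C_v$ and $C_a$ is at least $\rho_C$. By convexity,

$$\sum_{y\in C_v}d(y)^{k-1}\ge|C_v|(\rho_C|C_a|)^{k-1}\ge\rho^{k-2}\lambda_CI_C.$$

Summing over clusters gives $\sum\lambda_CI_C\le N/(\kappa\rho^{k-2})$. Hence the clusters with $\lambda_C\le\lambda:=2/(f\kappa\rho^{k-2})$ preserve at least $fN/2$ copies.

In each of these clusters, averaging gives subsets of size $|C_b|$ of all parts whose product has density at least $\rho_C$. Their union $S$ contains at least $\rho_C(|S|/k)^k\ge\lambda^{-(k-1)}I_C$ copies. □

### 5.4 Signed, Bipartite and Transaction Networks

Theorem 3 applies to several of the settings considered in [17]. A prescribed signed triangle with closure $\kappa$ gives density $\Omega(\kappa^3)$. In a user–campaign network with bipartite clustering coefficient $\kappa$, four-node loops give density $\Omega(\kappa^4)$. If a $\kappa$ fraction of the directed $k$-node paths in a transaction network close into loops, the density is $\Omega(\kappa^k)$.

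Stars admit no such guarantee, as Theorem 5 shows. However, two accounts sharing $t\ge2$ identifiers form the 2-connected motif $K_{2,t}$, for which $\gamma=2t/(t-1)$.

## 6 OPTIMALITY RESULTS

In this section copies are not required to be induced.

### 6.1 The Density Exponent

**Theorem 4.** *Let $H$ be 2-connected. Suppose that its roles have distinct types, or that it is unlabelled with $\sigma=|E(H)|/(k-1)$. For every $0<\kappa\le1/2$, there are arbitrarily large graphs with closure at least $\kappa$ in which disjoint clusters of density at least $2^{k+1}\kappa^\gamma$ preserve only $o(N)$ copies.*

*Proof.* Take a partition of $[k]$ attaining $\sigma$. Say it has $q$ parts, so there are $u=\sigma(q-1)$ crossing edges. Choose $p$ with $p^{(\sigma-1)(q-1)}=2\kappa$. Then $p^u=(2\kappa)^\gamma\le2^k\kappa^\gamma$.

For distinct types, take $k$ sets of size $s$. Join $V_i$ to $V_j$ randomly with probability $p$ if $ij$ is a crossing edge, and completely if $ij$ is any other edge of $H$. In the unlabelled case, use the partition into singletons and the random graph $G(s,p)$.

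With probability $1-o(1)$, all pairs of vertex sets span their expected number of edges up to $o(s^2)$. Replace the random edge indicators by $p$, one motif edge at a time. This shows that every cluster contains $p^u|C|+o(s^k)$ copies, uniformly over clusters, and that $N=(p^u+o(1))s^k$.

Every spanning tree has at least $q-1$ crossing edges, so likewise $N_T\le(p^{q-1}+o(1))s^k$. The closure is therefore at least $2\kappa-o(1)$.

A cluster of density at least $2p^u$ must have $|C|=o(s^k)$. For disjoint clusters, the inequality of arithmetic and geometric means gives $\sum|C|^{1/k}\le s$. Hence $\sum|C|\le s\max|C|^{1-1/k}=o(s^k)=o(N)$. □

### 6.2 The Role of 2-Connectivity

**Theorem 5.** *Suppose that $H$ has a cut vertex and distinct role types, or that $H$ is an unlabelled tree. There are arbitrarily large graphs with $\kappa_H(G)=1$ in which, for each fixed $\rho>0$, disjoint clusters of density at least $\rho$ preserve only $o(N)$ copies.*

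*Proof.* In the first case, let $v$ be a cut vertex. Split the other roles into nonempty sets $I,I'$ with no edge between them. Let $V_v=[s]^2$, and let every other $V_i$ be a copy of $[s]$. For motif edges within $I$ or within $I'$, join equal elements. For motif edges at $v$, join $(a,b)$ to $a$ in the roles of $I$ and to $b$ in the roles of $I'$.

A copy of any spanning tree is determined by $x_v$ and is a copy of $H$. So $N=N_T=s^2$.

A cluster contains at most $|C_v|$ copies, so density at least $\rho$ forces $\prod_{i\ne v}|C_i|\le1/\rho$. A copy is also determined by one coordinate in $I$ and one in $I'$. The cluster therefore contains at most $1/\rho$ copies. There are at most $s$ disjoint clusters, and they preserve at most $s/\rho=o(N)$ copies.

In the second case the closure is always 1. Take $d$-regular graphs without four-cycles, with $d\to\infty$, such as incidence graphs of projective planes. Then $N=\Theta(nd^{k-1})$.

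Fix an edge $ij$ of $H$. In each cluster, the pair $(C_i,C_j)$ has edge density at least $\rho$. A bipartite graph without four-cycles and with sides $a\le b$ has at most $a\sqrt b+b$ edges. So the smaller of $C_i,C_j$ has at most $4/\rho^2$ vertices.

Over all clusters, these pairs span at most $4n/\rho^2$ edges. Each edge lies in $O(d^{k-2})$ copies, so only $o(N)$ copies are preserved. □

## 7 CONCLUSION

For every fixed 2-connected motif, a high closure coefficient forces a structure-rich clustering that preserves a polynomial fraction of the copies. For constant closure, it can be found in near-linear time. The guaranteed density exponent is $\sigma/(\sigma-1)$, which is optimal for motifs with distinct role types and for unlabelled edge-transitive motifs.

We do not claim that the exponent of the preserved fraction is optimal, and we have not optimized the dependence on $k$. The clusters need not have small motif conductance. For unlabelled motifs, the exact density exponent when $\sigma<|E(H)|/(k-1)$ is not settled here, nor is the case of non-trees with a cut vertex.
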